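# Stochastic Frank-Wolfe for Nonlinear SVMs with Near-Optimal Time, Memory and Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe solvers for nonlinear support vector machines either store a gradient entry for each of the $N$ training samples, or keep only a working set and spend $O(dNQ^2/\epsilon^2)$ time. The stochastic Frank-Wolfe algorithm of Ouyang and Gray was stated to need only $O(dQ^2/\epsilon^2)$ time, but this bound does not hold in general. We give an algorithm for the same dual problem that keeps $O(Q/\epsilon)$ samples and reaches accuracy $\epsilon$ in $\tilde O(dNQ/\epsilon)$ time and $O((Q/\epsilon)^{1/3})$ epochs, for every kernel and every regularization parameter. Lower bounds show that, with black-box kernel access, all three quantities are worst-case optimal up to logarithmic factors.

## 1 Introduction

Nonlinear support vector machines (SVMs) [1] represent a classifier as a weighted sum of kernel functions. Scoring one sample costs as many kernel evaluations as the sum has terms, and this cost dominates training on large datasets. This paper asks how fast such a classifier can be trained by a solver that keeps only a small working set in memory.

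Let $\{(\mathbf x_i,y_i)\}_{i=1}^N$ be samples in $\mathbb R^d\times\{-1,1\}$. Let $k$ be a positive semidefinite kernel with feature map $\phi$, computable in $O(d)$ time. We use the L2-SVM formulation of [2][3]:

$$\text{(aP)}\qquad \min_{\mathbf w,b,\rho,\boldsymbol\xi}\ \tfrac12\left(\|\mathbf w\|^2+b^2\right)+C\sum_i\xi_i^2-\rho\quad\text{s.t. } y_i(\langle\mathbf w,\phi(\mathbf x_i)\rangle+b)\ge\rho-\xi_i .$$

With $\mu=1/(2C)$, its dual is a quadratic program over the unit simplex $\triangle$:

$$\text{(aD)}\qquad \max_{\boldsymbol\alpha\in\triangle} f(\boldsymbol\alpha)=-\boldsymbol\alpha^TA\boldsymbol\alpha,\qquad A_{ij}=y_iy_j\left(k(\mathbf x_i,\mathbf x_j)+1\right)+\mu\delta_{ij}.$$

The maximizer $\boldsymbol\alpha^*$ is unique, and $\boldsymbol\alpha$ is *$\epsilon$-accurate* if $f(\boldsymbol\alpha^*)-f(\boldsymbol\alpha)\le\epsilon$. Throughout, $Q$ is a known number with $Q\ge4\max_iA_{ii}$. It bounds the constant of the same name in [3], the largest curvature $\mathbf d^TA\mathbf d$ along a search direction. For the Gaussian kernel we can take $Q=8+2/C$, at most twice the curvature along any edge of $\triangle$ joining the two classes.

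The Frank-Wolfe method (FW) [4][5] solves (aD) in $O(Q/\epsilon)$ iterations, each of which scans the data. If all $N$ gradient entries are stored and updated, it takes $O(dNQ/\epsilon)$ time. Coreset methods [6][2] can run with memory independent of $N$. They then rescore every sample in every scan, which takes $O(dNQ^2/\epsilon^2)$ time.

Stochastic solvers form a second line of work. Kernelized stochastic gradient descent [7] can take time quadratic in its number of iterations. The solvers of [8][9] have a term $N/\epsilon^2$ in their running times for related margin problems. Ouyang and Gray [3] proposed the stochastic Frank-Wolfe algorithm (SFW), which examines one new sample per iteration and stores only a working set. Their main theorem states an $O(Q/t)$ error after $t$ iterations, and hence $O(dQ^2/\epsilon^2)$ time. Section 3.1 shows that this statement fails without further assumptions.

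Accelerated methods reduce the number of epochs, where an epoch means $N$ sample accesses. Known methods take about $\sqrt{Q/\epsilon}$ epochs [10] or $\sqrt{CQ}$ epochs [11], and maintain $N$ dual variables. Ball-oracle acceleration [12][13] minimizes a maximum of $N$ Lipschitz losses to accuracy $\gamma$ in about $\gamma^{-2/3}$ epochs when $N$ is large. For the strongly convex problem considered here, this corresponds to $(Q/\epsilon)^{1/3}$ epochs. Without per-sample storage, however, each access evaluates a kernel expansion with $\Omega(Q/\epsilon)$ terms in the worst case.

We propose *screened stochastic Frank-Wolfe* (SSFW), which tests each incoming sample at a randomly chosen precision. It attains the best entry of every column of Table 1 at once. To our knowledge, it is the first solver for (aD) whose memory is independent of $N$ and whose time is nearly linear in $Q/\epsilon$. When the optimal weights are known to be evenly spread, it also recovers the bound stated in [3], up to logarithms.

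Table 1: Worst-case costs, omitting logarithms. The third row is our accounting of a direct kernelization.

| Method | Items stored | Epochs | Kernel evaluations |
|---|---|---|---|
| FW, gradient stored [5] | $N$ | $Q/\epsilon$ | $NQ/\epsilon$ |
| FW, working set only [5][6] | $Q/\epsilon$ | $Q/\epsilon$ | $N(Q/\epsilon)^2$ |
| Ball acceleration, scores recomputed [12][13] | $\ge Q/\epsilon$ | $(Q/\epsilon)^{1/3}$ | $\ge N(Q/\epsilon)^{4/3}$ |
| **SSFW (Theorem 4.1)** | $Q/\epsilon$ | $(Q/\epsilon)^{1/3}$ | $NQ/\epsilon$ |

Several ingredients come from earlier work. The working set with cached gradients is that of SFW, and the threshold-halving phases follow lazy conditional gradients [14]. Our progress measure is a weighted form of Clarkson's observation that violated constraints include a member of the optimal basis [15]. Choosing a precision at random is in the spirit of multilevel Monte Carlo, as used in [13]. Approximate scores come from the self-balancing walk [16], which was applied to kernel sums in [17][18]. The new points are the screening rule and its analysis.

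We count a real number or an index as one word. The notation $\tilde O$ hides fixed powers of $\log(NQ/(\epsilon\delta))$, where $\delta$ is the failure probability.

## 2 The Frank-Wolfe Method

Choose vectors $\mathbf z_i$ with $\langle\mathbf z_i,\mathbf z_j\rangle=A_{ij}$. Then $\|\mathbf z_i\|^2\le Q/4$ and $|A_{ij}|\le Q/4$. For $\boldsymbol\alpha\in\triangle$, put $\mathbf u=\sum_i\alpha_i\mathbf z_i$, and define the *error* $h$ and the *slacks* $s_i$ by

$$h=f(\boldsymbol\alpha^*)-f(\boldsymbol\alpha),\qquad s_i=\boldsymbol\alpha^TA\boldsymbol\alpha-(A\boldsymbol\alpha)_i=\langle\mathbf u,\mathbf u-\mathbf z_i\rangle. \tag{2.1}$$

We always have $h\le Q/4$ and $s_i\le Q/2$. Let $\mathbf e(i)$ be the $i$th vertex of $\triangle$. If $s_i>0$, a *toward step* at $i$ replaces $\boldsymbol\alpha$ by $(1-\lambda)\boldsymbol\alpha+\lambda\mathbf e(i)$, with $\lambda=s_i/Q$. The following facts are standard.

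**LEMMA 2.1.** *A toward step at $i$ lowers $h$ by at least $s_i^2/Q$. Moreover, for every $\boldsymbol\alpha\in\triangle$,*

$$\sum_i\alpha_i^*s_i\ge h/2,\qquad \mu\|\boldsymbol\alpha-\boldsymbol\alpha^*\|^2\le h. \tag{2.2}$$

*Proof.* The step changes $\|\mathbf u\|^2$ by $-2\lambda s_i+\lambda^2\|\mathbf z_i-\mathbf u\|^2\le-s_i^2/Q$. Let $\mathbf u^*$ correspond to $\boldsymbol\alpha^*$. Then

$$\sum_i\alpha_i^*s_i=\langle\mathbf u,\mathbf u-\mathbf u^*\rangle=\tfrac12\left(h+\|\mathbf u-\mathbf u^*\|^2\right).$$

Optimality gives $\langle\mathbf u^*,\mathbf u-\mathbf u^*\rangle\ge0$, so $h\ge\|\mathbf u-\mathbf u^*\|^2$. The last claim follows from $A\succeq\mu I$. ∎

## 3 Screened Stochastic Frank-Wolfe for SVM

### 3.1 Dependence on the Sample Size

Inequality (4.18) of [3] asserts that the optimum over the working samples is at least $f(\boldsymbol\alpha^*)$. Restricting the support shrinks the feasible set, so the inequality holds in the opposite direction.

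The resulting rate fails as well. Take the Gaussian kernel, $C=1$, and $N$ identical points, exactly one of which is labeled $-1$. Splitting the weight equally between the negative sample and one positive sample shows that $f(\boldsymbol\alpha^*)\ge-1/4$. Any $\boldsymbol\alpha$ supported on positive samples has $f(\boldsymbol\alpha)\le-2$. The error thus stays at least $7/4$ until the negative sample is seen. In random order this takes $\Omega(N)$ iterations with constant probability, although $Q=10$.

The obstacle is that a few samples can carry much of the optimal weight. We measure this by an input parameter

$$\chi\ge N\|\boldsymbol\alpha^*\|^2. \tag{3.3}$$

Necessarily $\chi\ge1$. The choice $\chi=N$ is always valid and gives the bounds of Table 1.

### 3.2 SSFW Algorithm

SSFW maintains a working set $S$ containing the support of $\boldsymbol\alpha$. It stores $q=\boldsymbol\alpha^TA\boldsymbol\alpha$ and $(A\boldsymbol\alpha)_j$ for $j\in S$, so slacks inside $S$ are known exactly. Slacks outside $S$ are approximated by ESTIMATE$(i,\eta)$, which aims at additive error $\eta$ and is described in Section 3.3.

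Phase $r$ reduces the error from $g=2^r\epsilon$ to $g/2$. Its parameters are

$$E_g=\min\left\{\left(\frac Qg\right)^{1/3},\ \sqrt{\frac Q\mu},\ \frac{\chi Q}{Ng}\right\},\qquad T_r=\lceil1536NE_g\rceil\left\lceil\log_2\frac{2r(r+1)}\delta\right\rceil. \tag{3.4}$$

**Algorithm 1** SSFW

```
 1: Draw a sample i.  α ← e(i),  S ← {i}
 2: for r = ⌈log₂(Q/(4ε))⌉, ..., 1 do
 3:    g ← 2^r ε.  CORRECT
 4:    for t = 1, ..., T_r do
 5:       Draw i from {1,...,N} and U from [0,1], uniformly and independently
 6:       τ ← max{g/8, U g E_g}
 7:       if i ∉ S and ESTIMATE(i, τ/4) ≥ 3τ/4 then       // Õ(dQ/τ)
 8:          S ← S ∪ {i}.  Compute (Aα)_i exactly         // O(d|S|)
 9:          TOWARD(i).  CORRECT
10: return α
```

**Algorithm 2** TOWARD($i$)

```
1: λ ← s_i/Q
2: q ← (1−λ)² q + 2λ(1−λ)(Aα)_i + λ² A_ii
3: for j ∈ S do (Aα)_j ← (1−λ)(Aα)_j + λ A_ji             // O(d|S|)
4: α ← (1−λ)α + λ e(i).  Update the sketches of Section 3.3
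```

**Algorithm 3** CORRECT

```
1: while some j ∈ S has s_j ≥ g/8 do TOWARD(j)
```

A sample that passes the test in line 7 is *admitted*, and it never leaves $S$. The run aborts if TOWARD is called with $s_i\le0$, or more than $256Q/\epsilon$ times. We count an abort as a failure, and write $L=\lfloor256Q/\epsilon\rfloor+1$.

### 3.3 Estimating Slacks

We first recall the self-balancing walk of Alweiss, Liu and Sawhney [16], with a proof of the form we need.

**LEMMA 3.1.** ([16]) *Let $\Gamma\ge1$, and let $\mathbf v_1,\dots,\mathbf v_m$ and $\mathbf p_1,\dots,\mathbf p_N$ be fixed vectors of norm at most 1. Using $O(m^2)$ inner products among the $\mathbf v_l$ and $O(m)$ words, one can draw signs $\sigma_l$ such that*

$$\max_i\Big|\Big\langle\sum_l\sigma_l\mathbf v_l,\mathbf p_i\Big\rangle\Big|\le\Gamma$$

*with probability at least $1-2(m+N)e^{-\Gamma/2}$.*

*Proof.* Let $W_l=\sum_{j\le l}\sigma_j\mathbf v_j$. At step $l$, compute $x=\langle W_{l-1},\mathbf v_l\rangle$. If $|x|>\Gamma$, the walk *breaks* and the remaining signs are set to 1. Otherwise draw $\sigma_l\in\{-1,1\}$ with mean $-x/\Gamma$. Let $I_l$ indicate that there is no break through step $l$. We claim that for every fixed $\mathbf p$,

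$$\mathbb E\left[I_le^{\langle W_l,\mathbf p\rangle}\right]\le e^{\Gamma\|\mathbf p\|^2/2}.$$

Put $c=\langle\mathbf v_l,\mathbf p\rangle$ and $\mathbf p'=\mathbf p-c\mathbf v_l/\Gamma$. By Hoeffding's lemma, the left side is at most $e^{c^2/2}\,\mathbb E[I_{l-1}e^{\langle W_{l-1},\mathbf p'\rangle}]$. Since $\|\mathbf p'\|^2\le\|\mathbf p\|^2-c^2/\Gamma$, the claim follows by induction.

For $\|\mathbf p\|\le1$, Markov's inequality now gives $\Pr(I_l=1,\ |\langle W_l,\mathbf p\rangle|>\Gamma)\le2e^{-\Gamma/2}$. Apply this with $\mathbf p=\mathbf v_{l+1}$ for each $l<m$, and with each $\mathbf p_i$ for $l=m$. ∎

Fix $\Gamma=2\ln(16N^2L/\delta)$. A *sketch* of $\mathbf a\in\triangle$ is a sequence of vectors $\mathbf a^{(j)}$, $j\ge0$, supported within the support of $\mathbf a$, such that $\mathbf a^{(j)}$ has at most $2^j$ nonzero entries. The sketch is *accurate* if

$$\|A(\mathbf a-\mathbf a^{(j)})\|_\infty\le\Gamma Q2^{-j}\quad\text{for all }j. \tag{3.5}$$

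We build sketches by rounding one binary digit at a time, as in [19].

**LEMMA 3.2.** *If $\mathbf a$ has $m$ nonzero entries, a sketch can be built in $O(dm^2\log(2m))$ time and $O(m\log(2m))$ words. It is accurate with probability at least $1-\delta/(2L)$.*

*Proof.* For $2^j\ge m$, use $\mathbf a^{(j)}=\mathbf a$. For the other levels, let $J=2\lceil\log_2m\rceil$, and round the entries of $\mathbf a$ down to multiples of $2^{-J}$ to obtain $\mathbf c^{(J)}$.

To pass from $\mathbf c^{(j)}$ to $\mathbf c^{(j-1)}$, pair up the indices whose entries are odd multiples of $2^{-j}$. Apply Lemma 3.1 to the vectors $(\mathbf z_l-\mathbf z_{l'})/\sqrt Q$ of the pairs $(l,l')$, with $\mathbf p_i=2\mathbf z_i/\sqrt Q$. For a pair with sign $\sigma$, add $\sigma2^{-j}$ to entry $l$ and subtract it from entry $l'$. If one index is left unpaired, lower its entry by $2^{-j}$.

The entries of each $\mathbf c^{(j)}$ are nonnegative multiples of $2^{-j}$ with sum at most 1, so at most $2^j$ are nonzero. Set $\mathbf a^{(j)}=\mathbf c^{(j)}$ for $2^j<m$.

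There are $J\le2N$ walks, so the conclusion of Lemma 3.1 holds for all of them except with probability $8N^2e^{-\Gamma/2}=\delta/(2L)$. In that case,

$$\|A(\mathbf c^{(j)}-\mathbf c^{(j-1)})\|_\infty\le2^{-j}\left(\Gamma Q/2+Q/4\right).$$

The initial rounding contributes at most $m2^{-J}Q/4\le Q/(4m)$. For $2^j<m$, summing these errors gives at most $2^{-j}(\Gamma+1)Q/2$, which proves (3.5). ∎

To maintain sketches as $\boldsymbol\alpha$ changes, we use the logarithmic method [20]. After $l-1$ toward steps, $\boldsymbol\alpha$ is a sum of $l$ weighted vertices, listed in order of creation. Cut this list into consecutive segments whose lengths are the powers of two in the binary expansion of $l$, longest first. Then $\boldsymbol\alpha=\sum_G\omega_G\mathbf a_G$, where $G$ ranges over segments, $\mathbf a_G\in\triangle$, and the positive masses $\omega_G$ sum to 1.

A toward step rescales the masses and creates one new last segment, which absorbs any shorter ones. The other vectors $\mathbf a_G$ are unchanged. Each segment is sketched with fresh randomness when it is created.

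ESTIMATE$(i,\eta)$ takes the least $j\ge0$ with $\Gamma Q2^{-j}\le\eta$ and returns

$$q-\sum_G\omega_G\big(A\mathbf a_G^{(j)}\big)_i .$$

**PROPOSITION 3.1.** *With probability at least $1-\delta/2$, all sketches of a run are accurate. While the current sketches are accurate, ESTIMATE$(i,\eta)$ is within $\eta$ of $s_i$ for every $i$ and $\eta>0$. A call with $\eta\le Q$ takes $\tilde O(dQ/\eta)$ time. Maintaining the sketches takes $\tilde O(dL\min\{N,L\})$ time in total and $O(L\log L)$ words.*

*Proof.* At most $L$ sketches are built. Lemma 3.2 applies to each one conditionally on the past, and a union bound gives the probability. The error bound follows from (3.5) and $\sum_G\omega_G=1$. Since (3.5) covers all $N$ samples, it also covers adaptively chosen queries.

A call evaluates $O(\Gamma Q/\eta)$ kernels in each of $O(\log L)$ segments. Segments of length $2^c$ are created at most $L/2^c$ times, and their support sizes satisfy $m^2\le2^c\min\{N,L\}$. Summing over $c$ gives the maintenance time. The current segments have total length at most $L$, which gives the memory bound. ∎

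## 4 Convergence Analysis

A single admission may barely improve the objective. We therefore also count the optimal weight that it brings into the working set.

**DEFINITION 4.1.** *In the phase with parameter $g$, the potential is*

$$\Phi=\frac hg+\sum_{i\notin S}\left(\alpha_i^*+\frac{\mu(\alpha_i^*)^2}{g}\right). \tag{4.6}$$

Within a phase, $\Phi$ is nonnegative and never increases. Since $\alpha_i=0$ outside $S$, (2.2) shows that $\Phi\le3$ whenever $h\le g$.

**LEMMA 4.1.** *Suppose the sketches are accurate, and let $v=gE_g$. A drawn sample with $s_i\ge g/8$ is admitted with probability at least $\min\{1,s_i/v\}$. Every toward step has $s_i\ge g/16$. Consequently, a phase that starts with $h\le g$ makes at most $256Q/g$ toward steps.*

*Proof.* At each draw, CORRECT has ensured that all slacks in $S$ are below $g/8$. A sample with $s_i\ge g/8$ is therefore outside $S$. It is admitted whenever $\tau\le s_i$, which has probability $\min\{1,s_i/v\}$.

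An admitted sample has $s_i\ge\tau/2\ge g/16$, and the steps of CORRECT have slack at least $g/8$. By Lemma 2.1, each step lowers $h$ by at least $g^2/(256Q)$. ∎

The next lemma is the main step of the analysis.

**LEMMA 4.2.** *Suppose that, just before a draw, the sketches are accurate and $g/2<h\le g$. Conditionally on the past, the draw lowers $\Phi$ by at least $1/(256NE_g)$ in expectation.*

*Proof.* Let $V=\{i:s_i\ge g/8\}$. By (2.2),

$$\sum_{i\in V}\alpha_i^*s_i\ge\frac g4-\frac g8=\frac g8. \tag{4.7}$$

Admitting $i$ lowers $\Phi$ by at least

$$D_i=\alpha_i^*+\frac{\mu(\alpha_i^*)^2}g+\frac{s_i^2}{gQ}.$$

Split $V$ into $V_1=\{i\in V:s_i<v\}$ and $V_2=V\setminus V_1$. By Lemma 4.1, the expected decrease is at least $D/N$, where

$$D=\sum_{i\in V_1}\frac{s_i}vD_i+\sum_{i\in V_2}D_i .$$

If $\sum_{V_1}\alpha_i^*s_i\ge g/16$, then $D\ge g/(16v)=1/(16E_g)$, and we are done.

Otherwise (4.7) gives $\sum_{V_2}\alpha_i^*s_i\ge g/16$. In particular, $V_2$ is nonempty. We consider which term attains the minimum in (3.4).

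- If $E_g=(Q/g)^{1/3}$, any single element of $V_2$ gives $D\ge v^2/(gQ)=1/E_g$.
- If $E_g=\sqrt{Q/\mu}$, the arithmetic-geometric mean inequality applied to the last two terms of $D_i$ gives $D_i\ge2\alpha_i^*s_i/(gE_g)$. Hence $D\ge1/(8E_g)$.
- If $E_g=\chi Q/(Ng)$, Cauchy-Schwarz and (3.3) give $\sum_{V_2}s_i^2\ge(g/16)^2N/\chi$. Hence $D\ge1/(256E_g)$. ∎

We can now prove the main result.

**THEOREM 4.1.** *Let $0<\epsilon<Q/4$ and $0<\delta\le1/2$, and let $\chi$ satisfy (3.3). For every positive semidefinite kernel and every $C>0$, with probability at least $1-\delta$, SSFW returns $\boldsymbol\alpha\in\triangle$ with*

$$f(\boldsymbol\alpha^*)-f(\boldsymbol\alpha)\le\epsilon .$$

*Its costs are as follows.*

*(a) It makes at most $256Q/\epsilon$ toward steps. It stores $O(Q/\epsilon)$ samples and $O((Q/\epsilon)\log(Q/\epsilon))$ further words.*

*(b) The number of draws is $O\big(N(Q/\epsilon)^{1/3}\log(1/\delta)\big)$. It is also $\tilde O\big(\min\{N\sqrt{CQ},\ \chi Q/\epsilon\}\big)$.*

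*(c) The expected running time is*

$$\tilde O\left(d\,\frac Q\epsilon\,\min\left\{N,\ \chi\frac Q\epsilon\right\}\right). \tag{4.8}$$

*Proof.* The first phase starts with $h\le Q/4\le g$. Suppose that all phases before phase $r$ reached their targets and that all sketches so far are accurate. Then phase $r$ starts with $h\le g$. By Lemma 4.1, no abort occurs while the sketches remain accurate, since $\sum_{r\ge1}256Q/(2^r\epsilon)=256Q/\epsilon$.

From any draw of this phase, let $\Theta$ count the draws until $h\le g/2$ or an inaccurate sketch is built. For this definition, let the phase continue indefinitely. Since $0\le\Phi\le3$, summing Lemma 4.2 over these draws gives $\mathbb E\Theta\le768NE_g$, conditionally on the past.

By Markov's inequality, each block of $\lceil1536NE_g\rceil$ draws reaches one of the two events with conditional probability at least $1/2$. The probability that neither occurs within $T_r$ draws is thus at most $\delta/(2r(r+1))$. These probabilities sum to at most $\delta/2$. Adding the failure probability of Proposition 3.1 shows that, with probability at least $1-\delta$, the last phase ends with $h\le\epsilon$.

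Part (a) follows from the abort rule, the bound $|S|=O(\min\{N,L\})$, and Proposition 3.1.

For (b), note that $NE_g\ge1$, so $T_r=O(NE_g\log(2r/\delta))$. Bound $E_g$ by each term of (3.4) in turn and sum over $r$. The first and third terms decay geometrically in $r$. The second equals $\sqrt{2CQ}$ in each of the $O(\log(Q/\epsilon))$ phases.

For (c), we have $g\le Q$ and $v=gE_g\le Q$, so $\tau\le Q$. If $v\le g/8$, then $1/\tau=8/g\le1/v$. Otherwise, integration over $U$ gives $\mathbb E[1/\tau]=(1+\ln(8v/g))/v$. In both cases,

$$\mathbb E\,\frac1\tau\le\min\left\{\frac8g,\ \frac{1+\ln(8Q/g)}{gE_g}\right\}. \tag{4.9}$$

By Proposition 3.1, the tests in phase $r$ take expected time

$$\tilde O\left(dQ\,NE_g\,\mathbb E\frac1\tau\right)=\tilde O\left(d\,\frac Qg\min\{NE_g,N\}\right).$$

Since $NE_g\le\chi Q/g$, the sum over phases is within (4.8). Admissions, toward steps and sketch maintenance take $\tilde O(dL\min\{N,L\})$ time, which is also within (4.8) because $\chi\ge1$. ∎

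With $\chi=N$ and constant $\delta$, Theorem 4.1 gives time $\tilde O(dNQ/\epsilon)$ and error $O(Q/E^3)$ for a budget of $E$ epochs. For fixed $C$ and $Q$, the number of epochs is polylogarithmic in $1/\epsilon$. With $\chi=O(1)$, the time is $\tilde O(dQ^2/\epsilon^2)$.

The worst-case time and memory bounds do not require random sampling. Suppose the data arrive in passes, each presenting every sample once, in an arbitrary order fixed before that pass begins. Run SSFW with $E_g=Q/g$, and let phase $r$ consist of $\lceil1536Q/g\rceil\lceil\log_2(2r(r+1)/\delta)\rceil$ passes.

**THEOREM 4.2.** *This version returns an $\epsilon$-accurate solution with probability at least $1-\delta$. It uses the memory of Theorem 4.1(a), $O((Q/\epsilon)\log(1/\delta))$ passes, and $\tilde O(dNQ/\epsilon)$ expected time.*

*Proof.* Consider a pass that starts with accurate sketches and $g/2<h\le g$. Let $p_i$ be the probability that sample $i$ would be admitted in this starting state. Lemma 4.1 with $v=Q$ gives $p_i\ge s_i/Q$ for $i\in V$.

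The state does not change before the first admission. Hence the pass admits nothing with probability $p_0=\prod_i(1-p_i)$, and $i$ is the first sample admitted with probability at least $p_0p_i$. Any admission lowers $h/g$ by at least $g/(256Q)$. By (4.7), the expected decrease of $\Phi$ during the pass is at least

$$p_0\sum_{i\in V}\frac{\alpha_i^*s_i}Q+(1-p_0)\frac g{256Q}\ \ge\ \frac g{256Q}.$$

The proof of Theorem 4.1 now applies with passes in place of draws. By (4.9), each test takes $\tilde O(d)$ expected time. ∎

## 5 Lower Bounds

In this section, solvers access the points only through kernel evaluations, as all methods in Table 1 do. All instances have $k(\mathbf x,\mathbf x)\le1$ and all labels equal to $+1$. Writing $K$ for the kernel matrix, we then have $\boldsymbol\alpha^TA\boldsymbol\alpha=1+\boldsymbol\alpha^TK\boldsymbol\alpha+\mu\|\boldsymbol\alpha\|^2$. We take $Q=8+4\mu$, which is at most 10 for $C\ge1$.

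### 5.1 Working Set Size

This bound is known [5]. For $K=I$, a solution with $m$ nonzero entries has error at least $(1+\mu)(1/m-1/N)$. An $\epsilon$-accurate solution therefore needs $\Omega(\min\{N,Q/\epsilon\})$ samples.

### 5.2 Kernel Evaluations

The next bound allows unlimited memory and random access to the data. Its block-structured instance is of the kind used in [21][22] for other kernel problems.

**PROPOSITION 5.1.** *Let $C\ge1$, $\epsilon\le1/9$, $N\ge60/\epsilon$ and $\chi\ge120$. Suppose a solver makes at most $B$ kernel evaluations and is $\epsilon$-accurate with probability at least $2/3$ on every instance satisfying (3.3). Then $B=\Omega(\epsilon^{-1}\min\{N,\chi/\epsilon\})$.*

*Proof.* Put $m=\lfloor1/(9\epsilon)\rfloor$, $n=\min\{N,\lfloor4\chi m\rfloor\}$ and $p=24m/n\le1/20$. Divide the samples into $n$ known groups of identical points, each of size at least $N/(2n)$. Independently, each group is *rare* with probability $p$ and receives its own basis vector. Otherwise it receives one of $m$ common basis vectors, chosen uniformly. The kernel is linear.

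By a Chernoff bound, there are at least $12m$ rare groups with probability at least $1-e^{-3}>0.95$. Assume this event. Uniform weights on representatives of $12m$ rare groups show that $-f(\boldsymbol\alpha^*)\le1+1/(8m)$. By uniqueness, $\boldsymbol\alpha^*$ is constant on groups. Thus

$$N\|\boldsymbol\alpha^*\|^2\le2n\,\boldsymbol\alpha^{*T}K\boldsymbol\alpha^*\le n/(4m)\le\chi,$$

and (3.3) holds.

Let $\beta_l$ be the output weight of group $l$. An $\epsilon$-accurate output has $\boldsymbol\alpha^TK\boldsymbol\alpha\le1/(4m)$. It therefore puts weight at least $1/2$ on rare groups, and $\sum_{\text{rare}}\beta_l^2\le1/(4m)$. Since $\min\{\beta,1/m\}\ge\beta-m\beta^2/4$,

$$\sum_{\text{rare}}\min\{\beta_l,1/m\}\ge7/16 .$$

We may assume that no query lies within a group. Define $X_l=1/m$ if group $l$ takes part in more than $m/2$ queries, and $X_l=\min\{\beta_l,1/m\}$ otherwise. Then

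$$\mathbb E\sum_{\text{rare}}X_l\ge0.95\cdot\frac23\cdot\frac7{16}>\frac14,\qquad \sum_lX_l\le1+\frac{4B}{m^2}.$$

Fix the solver's coins and all groups except $l$, and consider the run in which $l$ is rare. The first $\lfloor m/2\rfloor$ queries involving $l$, or all of them if there are fewer, compare it with at most $m/2$ common vectors. Giving $l$ any other common vector leaves the run unchanged until it ends or issues a further query involving $l$. In either case $X_l$ is unchanged. Hence

$$\mathbb E\left[X_l\mathbf 1_{l\text{ rare}}\right]\le\frac{2p}{1-p}\,\mathbb EX_l .$$

Summing over $l$ gives $\frac14\le\frac{2p}{1-p}(1+4B/m^2)$. Since $\frac{2p}{1-p}<\frac18$, we obtain $B=\Omega(m^2/p)=\Omega(mn)$. ∎

### 5.3 Epochs

An *$M$-sample solver* receives independent uniform draws and holds at most $M$ samples between draws. It evaluates kernels only among the held samples and the current draw, and its output is supported on held samples. Its other memory is unrestricted. SSFW is such a solver with $M=O(Q/\epsilon)$.

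The instance below hides the classical chain quadratic [23] among decoys. A related construction appears in [12].

**PROPOSITION 5.2.** *Let $C\ge256$, $\epsilon\le2^{-10}$ and $1\le M\le\epsilon N/4$. An $M$-sample solver that is $\epsilon$-accurate with probability at least $2/3$ on every instance needs $\Omega(N\min\{\epsilon^{-1/3},\sqrt C\})$ draws.*

*Proof.* Let $\ell$ be the largest multiple of 4 with $8\ell^3<1/\epsilon$ and $16\ell^2\le C$. Then $N-\ell\ge31\ell^3M$. Use the linear kernel and orthonormal vectors $\mathbf b_0,\mathbf b_1,\dots$. The *chain points*, numbered $0,\dots,\ell-1$, are

$$\tfrac12\left((1-\ell^{-2})\mathbf b_0-\mathbf b_1\right)\quad\text{and}\quad\tfrac12(\mathbf b_0+\mathbf b_j-\mathbf b_{j+1}),\quad1\le j<\ell .$$

The other $N-\ell$ samples are *decoys* $\frac12(\mathbf b_0+\sqrt2\,\mathbf b)$, each with its own new basis vector $\mathbf b$. Let $t_j$ be the weight of chain point $j$, with $t_\ell=0$. Then

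$$4(\boldsymbol\alpha^TA\boldsymbol\alpha-1)=(1-\ell^{-2}t_0)^2+\sum_{j<\ell}(t_j-t_{j+1})^2+2\sum_{\text{decoys}}\alpha_i^2+4\mu\|\boldsymbol\alpha\|^2. \tag{5.10}$$

Take $t_j=(\ell-j)/\ell^2$ and spread the remaining weight evenly over the decoys. This makes (5.10) at most

$$1-\ell^{-3}+\ell^{-6}+\frac1{8\ell^3}+\frac3{N-\ell}\le1-\frac3{4\ell^3}.$$

If instead $t_j=0$ for some $1\le j\le\ell/4$, Cauchy-Schwarz shows that (5.10) is at least

$$1-2\ell^{-2}t_0+\frac{4t_0^2}\ell\ge1-\frac1{4\ell^3}.$$

The error is then at least $1/(8\ell^3)>\epsilon$. A successful solver must therefore end up holding chain points $1,\dots,\ell/4$.

Place the chain at uniformly random distinct indices, and suppose there are $T\le N\ell/40$ draws. Start a counter at $c=0$, and increment it whenever chain point $c+1$ is drawn. Call point $c+1$ the *frontier*, and call later chain points *deep*. The final counter has mean at most $T/N$, so it reaches $\ell/4$ with probability at most $1/10$.

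Consider a modified run in which the frontier and deep points answer kernel queries as decoys. Given the history of this run and the positions of points $0,\dots,c+1$, the deep points are uniformly placed among the remaining indices. Each is therefore held with probability at most $M/(N-\ell)$.

Call the run *bad* if a point is already held when it becomes the frontier, or if a deep point is drawn while another deep point is held. This has probability at most

$$\frac{\ell M}{N-\ell}+T\cdot\frac\ell N\cdot\frac{\ell M}{N-\ell}<\frac1{100}.$$

In a run that is not bad, the frontier is never available for a query, and at most one deep point is available at a time. A deep point differs from a decoy only in its kernel values with its chain neighbors, which are deep or the frontier. All answers in such a run are thus true, so it coincides with the real run.

Since the frontier is not held at the end, success in such a run requires $c\ge\ell/4$. The overall success probability is below $0.11$, so more than $N\ell/40$ draws are needed. ∎

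## 6 Conclusions and Future Work

SSFW solves the nonlinear L2-SVM dual with a working set of $O(Q/\epsilon)$ samples, in $\tilde O(dNQ/\epsilon)$ time and $O((Q/\epsilon)^{1/3})$ epochs. Under the hypotheses of Section 5, none of these can be improved by more than logarithmic factors. The bound $dQ^2/\epsilon^2$ stated for SFW is attainable up to logarithms when a bound $\chi=O(1)$ is known. In general, the number of kernel evaluations must be larger by a factor of order $\min\{\chi,\epsilon N/Q\}$.

Our results are theoretical. We have not optimized the constants or run experiments. For arbitrary data order, Theorem 4.2 uses $O(Q/\epsilon)$ passes. We leave open whether $(Q/\epsilon)^{1/3}$ passes suffice there with the same time and memory.

## References

[1] Cortes, C. & Vapnik, V. (1995) Support-Vector Networks. *Machine Learning* **20**.

[2] Tsang, I. W., Kwok, J. T. & Cheung, P. M. (2005) Core Vector Machines: Fast SVM Training on Very Large Data Sets. *Journal of Machine Learning Research* **6**.

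[3] Ouyang, H. & Gray, A. (2010) Fast Stochastic Frank-Wolfe Algorithms for Nonlinear SVMs. In *Proc. SIAM Intl. Conf. on Data Mining*.

[4] Frank, M. & Wolfe, P. (1956) An Algorithm for Quadratic Programming. *Naval Research Logistics Quarterly* **3**.

[5] Clarkson, K. L. (2008) Coresets, Sparse Greedy Approximation, and the Frank-Wolfe Algorithm. In *Proc. SODA*.

[6] Bădoiu, M. & Clarkson, K. L. (2003) Smaller Core-Sets for Balls. In *Proc. SODA*.

[7] Shalev-Shwartz, S., Singer, Y. & Srebro, N. (2007) Pegasos: Primal Estimated sub-GrAdient SOlver for SVM. In *Proc. ICML*.

[8] Clarkson, K. L., Hazan, E. & Woodruff, D. P. (2010) Sublinear Optimization for Machine Learning. arXiv:1010.4408.

[9] Cotter, A., Shalev-Shwartz, S. & Srebro, N. (2012) The Kernelized Stochastic Batch Perceptron. In *Proc. ICML*.

[10] Saha, A., Vishwanathan, S. V. N. & Zhang, X. (2011) New Approximation Algorithms for Minimum Enclosing Convex Shapes. In *Proc. SODA*.

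[11] Shalev-Shwartz, S. & Zhang, T. (2016) Accelerated Proximal Stochastic Dual Coordinate Ascent for Regularized Loss Minimization. *Mathematical Programming* **155**.

[12] Carmon, Y., Jambulapati, A., Jin, Y. & Sidford, A. (2021) Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss. In *Proc. COLT*.

[13] Asi, H., Carmon, Y., Jambulapati, A., Jin, Y. & Sidford, A. (2021) Stochastic Bias-Reduced Gradient Methods. arXiv:2106.09481.

[14] Braun, G., Pokutta, S. & Zink, D. (2017) Lazifying Conditional Gradient Algorithms. In *Proc. ICML*.

[15] Clarkson, K. L. (1995) Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM* **42**.

[16] Alweiss, R., Liu, Y. P. & Sawhney, M. (2021) Discrepancy Minimization via a Self-Balancing Walk. In *Proc. STOC*.

[17] Dwivedi, R. & Mackey, L. (2021) Kernel Thinning. arXiv:2105.05842.

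[18] Charikar, M., Kapralov, M. & Waingarten, E. (2024) A Quasi-Monte Carlo Data Structure for Smooth Kernel Evaluations. arXiv:2401.02562.

[19] Lovász, L., Spencer, J. & Vesztergombi, K. (1986) Discrepancy of Set-Systems and Matrices. *European Journal of Combinatorics* **7**.

[20] Bentley, J. L. & Saxe, J. B. (1980) Decomposable Searching Problems I: Static-to-Dynamic Transformation. *Journal of Algorithms* **1**.

[21] Cesa-Bianchi, N., Mansour, Y. & Shamir, O. (2015) On the Complexity of Learning with Kernels. In *Proc. COLT*.

[22] Fernández, M., Woodruff, D. P. & Yasuda, T. (2019) Tight Kernel Query Complexity of Kernel Ridge Regression and Kernel $k$-means Clustering. arXiv:1905.06394.

[23] Nesterov, Y. (2004) *Introductory Lectures on Convex Optimization.* Kluwer.
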